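# Stability of Randomized Greedy Sensor Selection: The Exact Threshold for Time-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized greedy algorithm of Hashemi, Ghasemi, Vikalo and Topcu supplies a Kalman filter with $K$ sensors per time step. Each sensor is the best member of a random sample whose size is set by a parameter $\epsilon$. The known guarantees concern one time step, and we ask how large $\epsilon$ can be before the filter loses stability. We consider linear Gaussian models with nondegenerate noise whose matrices take finitely many values. For these models, greedy selection keeps the mean-square error (MSE) bounded exactly when reading every sampled sensor would, even if $K=1$. For detectable time-invariant models we find an explicit $p^*$ such that the $p$th moment of the MSE is bounded if and only if $p<p^*$. This gives the tail exponent of the MSE and locates the critical $\epsilon$. On the same models the conventional greedy algorithm is always stable, and one extra candidate per step makes the randomized algorithm stable for every $\epsilon$. A two-dimensional example shows that the finiteness assumption cannot be dropped.

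## I. Introduction

A fusion center that can query only a few sensors must repeatedly decide which ones to use. A common choice is the greedy rule, which adds sensors one at a time according to the immediate improvement in the Kalman filter's error covariance. Shamaiah et al. [2] analyzed this rule for the $\log\det$ criterion, and Chamon et al. [3] did so for the MSE. Building on the stochastic greedy method of [4], Hashemi et al. [1] reduced its cost by examining only $s=\frac nK\log\frac1\epsilon$ of the $n$ sensors in each iteration. Kaya et al. [5] extended that approach to other constraints.

The guarantee in [1] compares the selected set with the best set for the current covariance. That covariance, however, is the product of all earlier selections, and the guarantee does not decide whether it stays bounded. Jawaid and Smith [6] and Asghar et al. [7] characterized the time-invariant systems that admit a schedule with bounded error. They constructed a modified greedy algorithm that finds such a schedule whenever one exists, a property they call *completeness*. Han et al. [8] showed that a greedy rule becomes periodic when the processes are decoupled. To our knowledge, completeness of the unmodified greedy rule has not been established, and the stability of its randomized version has not been studied.

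Much more is known when measurements arrive according to an external random process [9], [10]. Sinopoli et al. [9] found a critical loss probability, and Mo and Sinopoli [11] obtained power-law tails for non-degenerate systems. Park and Sahai [12] determined the critical probability in general by introducing eigenvalue cycles. Marelli et al. [13] treated random measurement matrices, apart from the boundary case. In these works the law of the measurement sequence is prescribed. A greedy selection is instead a discontinuous function of the covariance, and it can reject an essential sensor even when that sensor has been sampled.

In this paper we show that such rejections do not affect stability, provided that the noise is nondegenerate and the system matrices take finitely many values. Under these assumptions, a greedy filter is bounded if and only if the filter that reads all of its candidates is bounded (Theorem 2). In particular, the unmodified greedy rule is complete. For detectable systems with constant dynamics and constant or i.i.d. measurement matrices, we then find the exact moment threshold, the tail exponent and the almost sure growth exponent of the MSE under the algorithm of [1] (Theorem 3). The threshold has the form familiar from [11]–[13]. What is new is that greedy selection attains it while reading only $K$ of up to $Ks$ sampled sensors. No bound on the curvature is needed. The main tool is a property of the Riccati recursion: under any schedule, the relative gains are small on average over every long interval on which the error stays large (Lemma 2).

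Section II describes the model. Section III proves a pathwise bound for greedy schedules, and Section IV derives the threshold. Section V gives examples, including one in which the exactly optimal choice at every step makes the filter diverge. Section VI concludes.

**Notation:** $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_0$ for the number of nonzero entries, $u^*$ for the conjugate transpose, and $\preceq$ for the semidefinite order. The constants $c,C>0$ may change from line to line and never depend on time.

## II. System Model and Problem Formulation

### A. Motivating example: A mode seen by one sensor

Let $x_{k+1}=\lambda x_k+w_k$ be scalar with $|\lambda|>1$, and suppose that only one of the $n$ sensors measures it. That sensor is selected whenever it is sampled. For $K,s\ll n$, it escapes all $K$ samples of a time step with probability close to $\epsilon$. The algorithm thus acts as a lossy channel, and by [9] the expected MSE diverges once $\epsilon$ exceeds roughly $\lambda^{-2}$.

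With several modes, the sampled sensors compete, and the winner may see very little. For instance, if the covariance is $\mathrm{diag}(a,b)$, a unit-noise sensor with measurement vector $(a^{-1/2},0)$ reduces the MSE by $a/2$, however large $a$ is. We must decide whether such sensors can keep displacing the ones needed for stability.

### B. System model

Consider
$$x_{k+1}=A_kx_k+w_k,\qquad y_k=H_kx_k+v_k,$$
where $x_k\in\mathbb R^m$ and $H_k$ has rows $h_{k,1}^\top,\dots,h_{k,n}^\top$. The initial state and the noises are independent centered Gaussian vectors. The covariance of $x_0$ is $P_0\succ0$, and that of $w_k$ is $Q\succ0$. As in [1], the sensor noises are independent with positive variances. Rescaling a sensor changes neither the filter nor the selection, so we take these variances to be $1$.

Write $P_k=P_{k|k-1}$. If the set $S_k$ is read at time $k$, then
$$P_{k|k}=\Big(P_k^{-1}+\sum_{j\in S_k}h_{k,j}h_{k,j}^\top\Big)^{-1},\qquad P_{k+1}=A_kP_{k|k}A_k^\top+Q. \tag{1}$$
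Put
$$\tau_k=\operatorname{Tr}P_k,\qquad \mathrm{MSE}_k=\operatorname{Tr}P_{k|k},\qquad g_k=\tau_k-\mathrm{MSE}_k .$$
The gain $g_k$ is the objective $f(S_k)$ of [1]. Fix integers $K,s\in[n]$ and let $\epsilon=e^{-Ks/n}$.

> **Algorithm 1** (randomized greedy selection at time $k$ [1])
>
> Set $S=\emptyset$ and $X=P_k$. For $i=0,\dots,K-1$:
>
> 1. Draw a uniformly random subset $R$ of $[n]\setminus S$ of size $s_i=\min\{s,n-i\}$.
> 2. Add to $S$ an index $j\in R$ that maximizes the marginal gain $\dfrac{h_{k,j}^\top X^2h_{k,j}}{1+h_{k,j}^\top Xh_{k,j}}$.
> 3. Replace $X$ by $X-\dfrac{Xh_{k,j}h_{k,j}^\top X}{1+h_{k,j}^\top Xh_{k,j}}$.
>
> Return $S_k=S$.

Ties are broken by any fixed rule. The choice $s=n$ gives the conventional greedy algorithm. We call the union $U_k$ of the $K$ samples the *candidate set* at time $k$.

The following assumption is in force except in Section V-B.

**Assumption 1.** The pairs $(A_k,H_k)$ belong to a finite set $\mathcal M$.

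Let $q=\min\{\lambda_{\min}(Q),\lambda_{\min}(P_0)\}$. Then $P_k\succeq qI$, so $\mathrm{MSE}_k$ is bounded away from zero. Together with (1), this gives
$$c\,\tau_{k+1}\le \mathrm{MSE}_k\le\tau_k. \tag{2}$$
It therefore suffices to study $\tau_k$.

## III. Stability of Greedy Sensor Selection

The results of this section are deterministic and hold however the samples are produced.

**Definition 1.** A *greedy schedule* is a sequence $(S_k,U_k)_{k\ge0}$ generated by Algorithm 1 when each $R$ may be an arbitrary nonempty subset of $[n]\setminus S$.

**Definition 2.** Let $\Phi(k,t)=A_{k-1}\cdots A_t$, with $\Phi(t,t)=I$. For a block length $N\ge1$, define
$$V_t=\{z\in\mathbb R^m:\ h_{k,j}^\top\Phi(k,t)z=0\ \text{ for all } t\le k<t+N,\ j\in U_k\},$$
$$Z_t=\max\{\|\Phi(t+N,t)z\|^2:\ z\in V_t,\ \|z\|\le1\}.$$

Thus $Z_t$ measures the growth of the states that no candidate can see during the block. It depends on the candidates and not on which of them are selected. Quantities of this kind underlie the notion of uniform detectability in [15].

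We need three lemmas. The first is the only property of the greedy rule that we use.

**Lemma 1.** *In a greedy schedule, every $j\in U_k$ satisfies*
$$h_{k,j}^\top P_kh_{k,j}\le1+\|h_{k,j}\|^2g_k. \tag{3}$$

*Proof.* See Appendix A. ∎

The second limits how often any schedule can remove a fixed fraction of a large error.

**Lemma 2.** *For every $\eta>0$ there are $M,T>0$, depending only on $\mathcal M,Q,\eta$, with the following property. For every sequence $(S_k)$, every $P_0$, and every finite interval $J$ of times on which $\tau_k\ge M$,*
$$\sum_{k\in J}\frac{g_k}{\tau_k}\le\eta|J|+T .$$

*Proof.* See Appendix B. ∎

The third describes a single block.

**Lemma 3.** *There is $C_0=C_0(\mathcal M,Q,N)$ such that every greedy schedule satisfies, for all $t$,*
$$\tau_{t+N}\le2Z_t\tau_t+C_0\Big(1+\sum_{k=t}^{t+N-1}g_k\Big).$$

*Proof.* See Appendix C. ∎

Together they give a bound in which the selected sets no longer appear.

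**Theorem 1.** *Under Assumption 1, for every $N\ge1$ and $\delta>0$ there is $C=C(\mathcal M,Q,N,\delta)$ such that every greedy schedule satisfies*
$$\tau_k\le C(1+\tau_0)\max_{0\le a\le b}\ \prod_{i=a}^{b-1}(4Z_{iN}+\delta),\qquad b=\lfloor k/N\rfloor, \tag{4}$$
*for all $k$. An empty product equals $1$.*

*Proof.* Let $\Lambda=1+\operatorname{Tr}Q+\max_{\mathcal M}\|A\|^2$. By (1),
$$1+\tau_{k+1}\le\Lambda(1+\tau_k). \tag{5}$$
Put $C_1=2\Lambda^NC_0$ and $\eta=\delta\log2/(2C_1N)$. Take $M$ and $T$ from Lemma 2, and enlarge $M$ so that $M\ge\max\{1,2C_1/\delta\}$.

Suppose that $\tau_l\ge M$ throughout a block $t\le l<t+N$. By (5), $\tau_l\le2\Lambda^N\tau_t$ on this block. Lemma 3 then gives
$$\frac{\tau_{t+N}}{\tau_t}\le2Z_t+\frac\delta2+C_1\sum_{l=t}^{t+N-1}\frac{g_l}{\tau_l}
\le\Big(2Z_t+\frac\delta2\Big)\exp\Big(\frac{2C_1}\delta\sum_{l=t}^{t+N-1}\frac{g_l}{\tau_l}\Big). \tag{6}$$

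Let $a\in\{0,\dots,b\}$ be the least integer such that $\tau_l\ge M$ for all $aN\le l<bN$. Multiply (6) over the blocks of this interval and apply Lemma 2 to the whole interval. By the choice of $\eta$, the exponentials contribute at most $2^{b-a}e^{2C_1T/\delta}$. Hence
$$\tau_{bN}\le e^{2C_1T/\delta}\,\tau_{aN}\prod_{i=a}^{b-1}(4Z_{iN}+\delta).$$
If $a=0$, then $\tau_{aN}=\tau_0$. Otherwise $\tau_l<M$ somewhere in the preceding block, and (5) gives $\tau_{aN}\le\Lambda^N(1+M)$. Finally, $\tau_k\le\Lambda^N(1+\tau_{bN})$, and the maximum in (4) is at least $1$. ∎

**Theorem 2.** *Under Assumption 1, consider a greedy schedule with any $K\ge1$. Let $\bar P_k$ solve (1) with $U_k$ in place of $S_k$ and with $\bar P_0=P_0$. Then $(P_k)$ is bounded if and only if $(\bar P_k)$ is bounded.*

*Proof.* Since $S_k\subseteq U_k$, monotonicity of (1) gives $\bar P_k\preceq P_k$. This proves one direction.

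Conversely, suppose that $\bar P_k\preceq BI$ for all $k$, with $B>q$, and put $\rho=1-q/B$. We use the standard Lyapunov function of the Kalman filter. We have
$$A_k\bar P_{k|k}A_k^\top=\bar P_{k+1}-Q\preceq\rho\bar P_{k+1}.$$
This says that $\|\bar P_{k+1}^{-1/2}A_k\bar P_{k|k}^{1/2}\|^2\le\rho$, or equivalently $A_k^\top\bar P_{k+1}^{-1}A_k\preceq\rho\bar P_{k|k}^{-1}$.

Let $z\in V_t$ and $z_k=\Phi(k,t)z$. For $t\le k<t+N$, all candidates are orthogonal to $z_k$, so
$$z_{k+1}^\top\bar P_{k+1}^{-1}z_{k+1}\le\rho\,z_k^\top\bar P_{k|k}^{-1}z_k=\rho\,z_k^\top\bar P_k^{-1}z_k .$$
Since $qI\preceq\bar P_k\preceq BI$, it follows that $Z_t\le(B/q)\rho^N$ for all $t$. Choose $N$ so that this is at most $1/8$, and apply Theorem 1 with $\delta=1/2$. ∎

Recall that $(A,H)$ is *detectable* if $A^kz\to0$ for every $z\in\mathbb C^m$ such that $HA^kz=0$ for all $k\ge0$.

**Corollary 2.1.** *Let $(A_k,H_k)=(A,H)$ be constant and detectable, and let $K\ge1$. Then $\sup_k\mathrm{MSE}_k$ is bounded by a deterministic constant under each of the following rules:*

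*(a) the conventional greedy algorithm;*

*(b) exact minimization of $\mathrm{MSE}_k$ over sets of size $K$ at each step;*

*(c) Algorithm 1 with any $s$, when sensor $j_k=1+(\lfloor k/m\rfloor\bmod n)$ is added to the first sample at time $k$.*

*Proof.* From any given $P_k$, rule (b) gains at least as much as rule (a). It therefore satisfies (3) with $U_k=[n]$, and Theorem 1 applies to it as well. In all three cases $j_k\in U_k$.

Let $N\ge N_0=(n+1)m$ and $z\in V_t$. Within the first $N_0$ steps of the block, each sensor is a candidate at $m$ consecutive times. By the Cayley–Hamilton theorem, $HA^iz=0$ for all $i\ge N_0$. Thus $A^{N_0}z$ lies in the unobservable subspace $\mathcal N$, and
$$Z_t\le\|A^{N-N_0}|_{\mathcal N}\|^2\,\|A^{N_0}\|^2 .$$
By detectability this is at most $1/8$ for large $N$. Apply Theorem 1 with $\delta=1/2$. ∎

*Remark 1:* Part (a) says that the unmodified greedy algorithm is complete in the sense of [6], [7]. Rule (c) costs at most one more gain evaluation per time step and does not force the added sensor to be selected. Enlarging a sample cannot lower the gain of that iteration, so the per-iteration estimate behind the guarantee of [1] is preserved.

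*Remark 2:* Corollary 2.1 remains true for $Q\succeq0$ and $P_0\succeq0$ if $(A,Q^{1/2})$ is stabilizable, with the measurement update written as in step 3 of Algorithm 1. Definiteness enters the proof of Theorem 1 only in Appendix B, where we give the required changes.

## IV. Stability Threshold of Randomized Greedy Sensor Selection

We return to uniform sampling. To cover the Bernoulli measurement vectors considered in [1], we allow $H_k$ to be random. A constant $H$ is the main special case.

**Assumption 2.** The matrix $A_k=A$ is constant. The $H_k$ are i.i.d., take finitely many values, and are independent of the initial state, the noises and the algorithm's random numbers. Let $\mathcal H$ be the set of measurement vectors that occur with positive probability. The pair formed by $A$ and the matrix with rows $\mathcal H$ is detectable.

Probabilities in this section refer to the samples and to the $H_k$.

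### A. The critical exponent

Although each sample depends on the earlier selections, the law of the candidate set does not.

**Proposition 1.** *Conditionally on the past and on $H_k$, a given set of $d$ sensors is disjoint from $U_k$ with probability*
$$\pi_d=\prod_{i=0}^{K-1}\binom{n-i-d}{s_i}\Big/\binom{n-i}{s_i}, \tag{7}$$
*where $\binom ab=0$ for $a<b$. Under Assumption 2, the pairs $(H_k,U_k)$ are therefore i.i.d., and $U_k$ is independent of $H_k$.*

*Proof.* See Appendix D. ∎

Following the eigenvalue cycles of [12], let $L$ be the least common multiple of the orders of those ratios of nonzero eigenvalues of $A$ that are roots of unity, with $L=1$ if there are none. Then no ratio of two distinct nonzero eigenvalues of $A^L$ is a root of unity.

**Definition 3.** A *mode* is a unit vector $u\in\mathbb C^m$ such that $A^Lu=\mu u$ for some $\mu=\mu(u)\ne0$. Its *miss probability* is
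$$\Pi(u)=\prod_{r=0}^{L-1}\mathbb E\big[\pi_{\|H_0A^ru\|_0}\big].$$
The *critical exponent* is
$$p^*=\min_{u:\ |\mu(u)|>1}\ \frac{\log(1/\Pi(u))}{2\log|\mu(u)|}, \tag{8}$$
with $\log(1/0)=\min\emptyset=\infty$.

For $z\in\mathbb C^m$, write $D(z)=\{h\in\mathcal H:h^\top z\ne0\}$. The sequence $D(A^ku)$ of a mode has period $L$, and $\Pi(u)$ is the probability that the candidates' measurement vectors avoid these sets for one period. We call $(\mu,D(u),\dots,D(A^{L-1}u))$ the *type* of $u$. There are finitely many types, so the minimum in (8) ranges over finitely many values.

Since $\pi_d<1$ for $d\ge1$, the equality $\Pi(u)=1$ forces $D(A^ku)=\emptyset$ for all $k$. Detectability then gives $|\mu(u)|<1$. Hence $p^*>0$, and
$$|\mu(u)|^{2p}\,\Pi(u)<1\qquad\text{for every mode $u$ and every }0<p<p^*. \tag{9}$$

### B. Stability analysis

We use Schmidt's uniform version of the Skolem–Mahler–Lech theorem.

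**Lemma 4** (Schmidt [16]). *Let $\zeta_1,\dots,\zeta_r$, $r\ge1$, be nonzero complex numbers such that no $\zeta_a/\zeta_b$ with $a\ne b$ is a root of unity. Let $\phi_1,\dots,\phi_r$ be nonzero complex polynomials with $\sum_a(1+\deg\phi_a)\le m$. Then $\sum_a\phi_a(i)\zeta_a^i=0$ has at most $B_0(m)$ integer solutions $i$, where $B_0(m)$ depends only on $m$.*

It lets us replace an arbitrary unseen state by a mode.

**Lemma 5.** *There are an integer $B$ and a constant $C$, depending only on $A$ and $\mathcal H$, with the following property. For every $z$ with $A^{Lm}z\ne0$ there is a mode $u$ such that*

*(i) $\|A^{L\ell}z\|\le C\ell^m|\mu(u)|^\ell\|z\|$ for all $\ell\ge1$;*

*(ii) $D(A^ku)\subseteq D(A^kz)$ for all but at most $B$ integers $k\ge0$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *Under Assumption 2, Algorithm 1 with any $K,s\in[n]$ has the following properties.*

*(i) If $0<p<p^*$, then $\sup_k\mathbb E[\mathrm{MSE}_k^p]<\infty$. If $p^*\le p<\infty$, then $\mathbb E[\mathrm{MSE}_k^p]\to\infty$.*

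*(ii) If $p^*<\infty$, then both $\liminf_k\Pr\{\mathrm{MSE}_k>x\}$ and $\sup_k\Pr\{\mathrm{MSE}_k>x\}$ equal $x^{-p^*+o(1)}$ as $x\to\infty$.*

*(iii) Almost surely, $\displaystyle\limsup_{k\to\infty}\frac{\log\mathrm{MSE}_k}{\log k}=\frac1{p^*}$.*

*The same statements, with the same $p^*$, hold for the filter that reads all of $U_k$.*

*Proof.* By (2), we may work with $\tau_k$.

*Upper bound.* Fix $0<p<p^*$, and take $N=L\ell$ with $\ell>\max\{m,B\}$. Suppose that $Z_0>0$, and let the unit vector $z\in V_0$ attain it. Then $A^{Lm}z\ne0$. The mode $u$ given by Lemma 5 satisfies $Z_0\le(C\ell^m|\mu(u)|^\ell)^2$.

At each time $k<N$, the candidates avoid $D(A^kz)$. By Lemma 5(ii), they avoid $D(A^ku)$ throughout at least $\ell-B$ of the $\ell$ periods. For a fixed type, Proposition 1 bounds the probability of this event by $\binom\ell B\Pi^{\ell-B}$. Summing over types,
$$\mathbb E[Z_0^p]\le\sum_{\text{types}}(C\ell^m|\mu|^\ell)^{2p}\,\ell^B\,\Pi^{\ell-B}.$$
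By (9), the right side tends to zero as $\ell\to\infty$.

Fix $\ell$ with $\mathbb E[(4Z_0)^p]<1/2$. Since $Z_0$ takes finitely many values, there is $\delta>0$ with $\mathbb E[(4Z_0+\delta)^p]\le1/2$. The variables $Z_{iN}$ are i.i.d. Raising (4) to the power $p$ and bounding the maximum by a sum gives
$$\mathbb E[\tau_k^p]\le C^p(1+\tau_0)^p\sum_{a=0}^b2^{-(b-a)}\le2C^p(1+\tau_0)^p. \tag{10}$$

*Lower bound.* Suppose that $p^*<\infty$, and let $u$ attain (8), so that $\Pi=\Pi(u)=|\mu|^{-2p^*}\in(0,1)$. Put $u_i=A^iu$. Let $\mathcal E(t,\ell)$ be the event that the candidates at time $t+i$ avoid $D(u_i)$ for all $0\le i<L\ell$. Its probability is $\Pi^\ell$.

On this event, we claim that $P_{t+i}\succeq q\,u_iu_i^*$ for $0\le i\le L\ell$. For $i=0$ this follows from $P_t\succeq qI$. For $X\succ0$, the inequality $X\succeq q\,u_iu_i^*$ is equivalent to $q\,u_i^*X^{-1}u_i\le1$. The measurement update in (1) leaves this quadratic form unchanged, because the selected sensors annihilate $u_i$. The time update then gives the claim for $i+1$.

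Thus $\tau_{t+L\ell}\ge q|\mu|^{2\ell}$ on $\mathcal E(t,\ell)$, and
$$\Pr\{\tau_k\ge q|\mu|^{2\ell}\}\ge|\mu|^{-2p^*\ell},\qquad0\le\ell\le k/L. \tag{11}$$

*Statements (i) and (ii).* Summing (11) over the levels gives
$$\mathbb E[\tau_k^{p^*}]\ge q^{p^*}\sum_{\ell=1}^{\lfloor k/L\rfloor}\big(\Pi^{-\ell}-\Pi^{-(\ell-1)}\big)\Pi^\ell=q^{p^*}(1-\Pi)\lfloor k/L\rfloor\to\infty .$$
Higher moments diverge by Jensen's inequality. With (10), this proves (i). Statement (ii) follows from (11), and from (10) with Markov's inequality.

*Statement (iii).* If $a>1/p^*$, choose $p<p^*$ with $ap>1$. By (10), $\sum_k\Pr\{\tau_k>k^a\}<\infty$. The limit superior is therefore at most $1/p^*$ almost surely. Since $\tau_k\ge q$, this settles the case $p^*=\infty$.

Otherwise fix $0<a<1/p^*$ and let $\ell_j=\lceil aj\log2/(2\log|\mu|)\rceil$ for $j\ge1$. The interval $[2^j,2^{j+1})$ contains $\lfloor2^j/(L\ell_j)\rfloor$ disjoint windows of length $L\ell_j$. The corresponding events $\mathcal E(t,\ell_j)$, over all $j$, are independent, and each has probability at least $\Pi\,2^{-ap^*j}$. These probabilities have an infinite sum, so almost surely infinitely many of the events occur. Each one gives a time $k\in(2^j,2^{j+1}]$ with $\tau_k\ge q(k/2)^a$. This proves (iii).

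The lower bounds used only $S_k\subseteq U_k$. The upper bounds pass to the filter that reads $U_k$ because $\bar P_k\preceq P_k$. ∎

We now express the case $p=1$ in terms of $\epsilon$.

**Corollary 3.1.** *Let $(A,H)$ be constant and detectable, and let $A$ have an eigenvalue of modulus greater than $1$. Put*
$$d(u)=\sum_{r=0}^{L-1}\|HA^ru\|_0,\qquad\epsilon_c=\min_{u:\ |\mu(u)|>1}|\mu(u)|^{-2/d(u)} .$$
*For a minimizing $u$, let $\bar d=\max_r\|HA^ru\|_0$ and $\theta=(K+s+\bar d)/n$.*

*(a) If $\epsilon\le\epsilon_c$, then $\sup_k\mathbb E[\mathrm{MSE}_k]<\infty$.*

*(b) If $\theta<1$ and $\epsilon\ge\epsilon_c^{1-\theta}$, then $\mathbb E[\mathrm{MSE}_k]\to\infty$.*

*Proof.* For $d\ge1$, the $i$th factor in (7) is either zero or equal to $\prod_{l=0}^{d-1}\big(1-\frac s{n-i-l}\big)$. Hence $\pi_d\le(1-s/n)^{Kd}<\epsilon^d$. In case (a), every mode with $|\mu|>1$ therefore has $\Pi(u)<\epsilon^{d(u)}\le|\mu|^{-2}$. Thus $p^*>1$.

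In case (b), for $i<K$ and $l<\bar d$, the inequality $1-x\ge e^{-x/(1-x)}$ gives
$$1-\frac s{n-i-l}\ge1-\frac s{n-K-\bar d}\ge\exp\Big(-\frac s{n(1-\theta)}\Big).$$
Hence $\pi_d\ge\epsilon^{d/(1-\theta)}\ge\epsilon_c^d$ for $d\le\bar d$. The minimizing mode has $\Pi(u)\ge\epsilon_c^{d(u)}=|\mu|^{-2}$, so $p^*\le1$. Both claims now follow from Theorem 3(i). ∎

*Remark 3:* Algorithm 1 evaluates at most $Ks=n\log(1/\epsilon)$ gains per time step. When $\theta$ is small, the number of evaluations required for bounded expected MSE is $n\log(1/\epsilon_c)$, up to a factor between $1-\theta$ and $1$. To this accuracy it does not depend on the budget $K$.

*Remark 4:* For the filter that reads all of $U_k$, a mean-square criterion away from the boundary is already given by [13, Theorem 14]. Theorem 3 shows that greedy selection has the same threshold as that filter for every moment. No other way of choosing among the sampled sensors can improve it.

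## V. Examples

### A. Explicit thresholds

Let $(A,H)$ be constant, detectable and unstable. Suppose that the eigenvalues of $A$ are simple and that no ratio of two of them is a root of unity. Let $d_\lambda$ count the sensors that are not orthogonal to the eigenvector of $\lambda$. Then $L=1$, and
$$p^*=\min_{|\lambda|>1}\frac{\log(1/\pi_{d_\lambda})}{2\log|\lambda|},\qquad\epsilon_c=\min_{|\lambda|>1}|\lambda|^{-2/d_\lambda}.$$
A slowly growing mode seen by few sensors can thus determine the threshold.

Cycles can lower the threshold. Following an example of Mo and Sinopoli discussed in [12], take $A=\mathrm{diag}(2,-2)$, with one sensor $(1,1)$ and all others zero. Here $L=2$, and the mode proportional to $(1,-1)$ has $\mu=4$ and $d(u)=1$. Thus $\epsilon_c=1/16$, whereas the eigenvectors of $A$ alone would suggest $1/4$.

Finally, let $A=\lambda I$ with $|\lambda|>1$ and $m\ge2$, and let the entries of the $H_k$ be independent and uniform on $\{\pm m^{-1/2}\}$. A sensor annihilates a given nonzero vector with probability at most $1/2$, with equality for $(1,1,0,\dots,0)$. Therefore $p^*=-\log\mathbb E[2^{-|U_0|}]/(2\log|\lambda|)$.

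### B. A fading sensor

Assumption 1 cannot be weakened to boundedness, or even to convergence, of the system matrices. Take $m=2$, $n=3$, $K=1$, $Q=I$, and
$$A=\begin{pmatrix}0&3\\3&0\end{pmatrix},\qquad h_1=\begin{pmatrix}1\\1\end{pmatrix},\qquad h_2=\begin{pmatrix}1\\-1\end{pmatrix},\qquad h_{k,3}=\begin{pmatrix}\nu_k^{-1/2}\\0\end{pmatrix}.$$
Since $K=1$, the conventional greedy algorithm solves each one-step problem exactly.

**Proposition 2.** *Suppose that $1\le\nu_k\le\nu_{k+1}\le2\nu_k$ for all $k$ and that $P_0=\nu_0\,\mathrm{diag}(18,4)$. Then the conventional greedy algorithm always selects sensor $3$ and has $\mathrm{MSE}_k\ge4\nu_k$. Alternating between sensors $1$ and $2$ gives $\mathrm{MSE}_k\le6$ for all $k\ge1$.*

*Proof.* See Appendix F. ∎

If $\nu_k\to\infty$, however slowly, the greedy filter diverges although two fixed sensors observe the whole state. If $\nu_k=\nu$ is constant, Corollary 2.1 applies, but the MSE never falls below $4\nu$. The long-run bound in that corollary therefore cannot be made uniform over bounded, uniformly observable families of systems.

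*Remark 5:* The stabilizability condition in Remark 2 cannot simply be omitted. Proposition 2 also holds with $Q=0$. Append a second state with $x'_0=x_0$ and $x'_{k+1}=2^{-1/2}Ax'_k$, and let sensor $3$ measure the first entry of $x'_k$. This four-dimensional system is time-invariant and observable, with zero process noise and singular initial covariance. Since $x'_k=2^{-k/2}x_k$, it reproduces the example with $\nu_k=2^k$, with every MSE at time $k$ multiplied by $1+2^{-k}$. The greedy filter diverges.

## VI. Conclusion

For models with nondegenerate noise and finitely many system matrices, the stability of greedy MSE selection is determined by the sensors it examines. For detectable time-invariant systems this yields the exact moment threshold of the randomized greedy algorithm, the completeness of the conventional algorithm, and a modification that is stable for every sample size.

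Our constants come from a compactness argument and are not explicit. Proposition 2 shows that they must depend on how weak a nonzero measurement can be. Quantifying this dependence, and deciding whether the covariance has a limiting distribution, remain open.

## Appendix A: Proof of Lemma 1

Write $h=h_{k,j}$. Let $X\preceq P_k$ be the covariance at the start of an iteration whose sample contains $j$, and put $a=h^\top Xh$. Let $g'=\operatorname{Tr}(P_k-X)$ be the gain accumulated before that iteration, and let $g''$ be the gain of that iteration. Then
$$\|h\|^2g'\ge h^\top(P_k-X)h=h^\top P_kh-a.$$
The greedy choice and the Cauchy–Schwarz inequality give
$$\|h\|^2g''\ge\frac{\|h\|^2\,h^\top X^2h}{1+a}\ge\frac{a^2}{1+a}\ge a-1 .$$
Add the two inequalities and use $g_k\ge g'+g''$. ∎

## Appendix B: Proof of Lemma 2

We separate the initial state from the process noise, as in partitioned filtering [14], and then use compactness to obtain a bound that is uniform over schedules.

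Let $\Omega=\mathcal M\times2^{[n]}$. Fix a sequence $\omega=(A_i,H_i,S_i)_{i\ge0}\in\Omega^{\mathbb N}$, and run the model along it with $x_0\sim\mathcal N(0,P)$, where $P\succ0$ is arbitrary. In this appendix, expectations refer to the initial state and the noises.

*Step 1: The information about $x_0$ converges.* Write $w_l=Q^{1/2}\bar w_l$ with $\bar w_l$ standard Gaussian. Stack the selected measurements at times $0,\dots,i-1$ as
$$Y_i=O_ix_0+\Gamma_i\bar w+\bar v,$$
where $\bar w$ and $\bar v$ are independent standard Gaussian vectors. Put $G_i=O_i^\top(I+\Gamma_i\Gamma_i^\top)^{-1}O_i$, with $G_i=0$ if there are no measurements. The matrix $G_i$ does not depend on $P$, and
$$\Sigma_i:=\operatorname{Cov}(x_0\mid Y_i)=(P^{-1}+G_i)^{-1}.$$
Since $\Sigma_{i+1}\preceq\Sigma_i$, we have $G_i\preceq G_{i+1}$. By least squares,
$$z^\top G_iz=\min_e\big\{\|e\|^2+\|O_iz+\Gamma_ie\|^2\big\}. \tag{12}$$
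Here $O_iz+\Gamma_ie$ lists the selected noiseless outputs of the trajectory $z_0=z$, $z_{l+1}=A_lz_l+Q^{1/2}e_l$. Choose $e_0=-Q^{-1/2}A_0z$ and $e_l=0$ for $l\ge1$. Then $z_l=0$ for $l\ge1$, so
$$G_i\preceq H_0^\top H_0+A_0^\top Q^{-1}A_0 .$$
Thus $G_i$ increases to a finite limit $G$.

Define
$$\gamma_i(\omega)=\min\{\gamma\in[0,1]:(1-\gamma)G_{i+1}\preceq G_i\}.$$
This number depends only on the first $i+1$ entries of $\omega$. We claim that $\gamma_i(\omega)\to0$. This is clear if $G=0$. Otherwise let $\lambda_+$ be the least positive eigenvalue of $G$, and put $\kappa_i=\|G-G_i\|/\lambda_+\to0$. The matrix $G-G_i$ vanishes on $\ker G$, so $G-G_i\preceq\kappa_iG$. Once $\kappa_i\le1$, we obtain $G_i\succeq(1-\kappa_i)G\succeq(1-\kappa_i)G_{i+1}$, and hence $\gamma_i\le\kappa_i$.

*Step 2: A bound on the gain for every $P$.* The definition of $\gamma_i$ gives $(1-\gamma_i)\Sigma_{i+1}^{-1}\preceq\Sigma_i^{-1}$. Therefore
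$$\Sigma_i-\Sigma_{i+1}\preceq\gamma_i\Sigma_i .$$
Write $x_i=\Phi x_0+\xi_i$, where $\Phi=\Phi(i,0)$ and $\xi_i$ depends only on the process noise. The operator $\Delta=\mathbb E[\,\cdot\mid Y_{i+1}]-\mathbb E[\,\cdot\mid Y_i]$ is an orthogonal projection in $L^2$, and $g_i=\mathbb E\|\Delta x_i\|^2$. Hence
$$g_i\le2\operatorname{Tr}\big(\Phi(\Sigma_i-\Sigma_{i+1})\Phi^\top\big)+2\mathbb E\|\xi_i\|^2 .$$
Applying the projection $\mathrm{Id}-\mathbb E[\,\cdot\mid Y_i]$ to $\Phi x_0=x_i-\xi_i$ gives, in the same way,
$$\operatorname{Tr}(\Phi\Sigma_i\Phi^\top)\le2\tau_i+2\mathbb E\|\xi_i\|^2 .$$
The last three inequalities imply
$$g_i\le4\gamma_i(\omega)\,\tau_i+6\,\mathbb E\|\xi_i\|^2. \tag{13}$$
Neither $\gamma_i(\omega)$ nor $\mathbb E\|\xi_i\|^2$ depends on $P$. Moreover, (13) is a deterministic statement about the recursion (1). It therefore applies to each realization of an adaptively chosen schedule.

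*Step 3: Uniformity.* For $\ell\ge1$, the set $\{\omega:\sum_{i<\ell}\gamma_i(\omega)\le\eta\ell/8\}$ depends on finitely many coordinates and is open in $\Omega^{\mathbb N}$. By Step 1 these sets cover $\Omega^{\mathbb N}$, which is compact because $\Omega$ is finite. Hence there is $T$ such that every $\omega$ lies in one of them with $\ell\le T$.

Choose $M>0$ such that $6\,\mathbb E\|\xi_i\|^2\le\eta M/2$ for all $\omega$ and all $i<T$. Suppose that $\tau_k\ge M$ on $[t,t+T)$. Apply (13) to the sequence that starts at time $t$, with $P=P_t$. For some $1\le\ell\le T$, we get
$$\sum_{k=t}^{t+\ell-1}\frac{g_k}{\tau_k}\le4\cdot\frac{\eta\ell}8+\frac{\eta\ell}2=\eta\ell .$$
Remove such initial segments from $J$ until fewer than $T$ times remain. Each remaining time contributes $g_k/\tau_k\le1$. ∎

For Remark 2, choose $F$ such that $A+Q^{1/2}F$ has spectral radius less than $1$, and take $e_l=Fz_l$ in (12). This again bounds $G_i$ uniformly in $i$. Inequality (13) extends to singular $P$ by continuity, and the rest is unchanged.

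## Appendix C: Proof of Lemma 3

All constants here depend only on $\mathcal M$, $Q$ and $N$. Put $\bar g=\sum_{l=t}^{t+N-1}g_l$. Iterating (1) gives, for $t\le k\le t+N$,
$$P_k=\Phi(k,t)P_t\Phi(k,t)^\top+\sum_{l=t}^{k-1}\Phi(k,l+1)Q\Phi(k,l+1)^\top-\sum_{l=t}^{k-1}\Phi(k,l)(P_l-P_{l|l})\Phi(k,l)^\top .$$
The matrix $P_l-P_{l|l}$ is positive semidefinite with trace $g_l$. Consequently
$$P_k-CI\ \preceq\ \Phi(k,t)P_t\Phi(k,t)^\top\ \preceq\ P_k+C\bar gI. \tag{14}$$

Define
$$W=\sum_{k=t}^{t+N-1}\sum_{j\in U_k}\Phi(k,t)^\top h_{k,j}h_{k,j}^\top\Phi(k,t).$$
The upper bound in (14), together with (3), gives $\operatorname{Tr}(WP_t)\le C(1+\bar g)$.

The kernel of $W$ is $V_t$. Only finitely many matrices $W$ can occur, so their positive eigenvalues are bounded below by some $c>0$. Let $\Phi=\Phi(t+N,t)$, and decompose $z=z'+z''$ with $z'\in V_t$ and $z''\perp V_t$. Then
$$\|\Phi z\|^2\le2Z_t\|z'\|^2+2\|\Phi\|^2\|z''\|^2\le2Z_t\|z\|^2+C\,z^\top Wz .$$
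That is, $\Phi^\top\Phi\preceq2Z_tI+CW$. The lower bound in (14) now gives
$$\tau_{t+N}\le\operatorname{Tr}(\Phi^\top\Phi P_t)+C\le2Z_t\tau_t+C(1+\bar g).\qquad∎$$

## Appendix D: Proof of Proposition 1

If the first $i$ samples avoid the given set, then none of its $d$ elements has been selected. All of them are therefore among the $n-i$ remaining sensors, whatever the selections were. The next sample avoids them with probability equal to the $i$th factor of (7). Multiplying these probabilities proves the formula.

By inclusion–exclusion, the avoidance probabilities determine the conditional law of $U_k$. That law thus depends neither on the past nor on $H_k$. ∎

## Appendix E: Proof of Lemma 5

Let $E=A^L$, and let $\mathcal K$ be the complex span of $z,Ez,E^2z,\dots$. Let $\mu$ be an eigenvalue of $E|_{\mathcal K}$ of largest modulus, with unit eigenvector $u\in\mathcal K$. Since $E^mz\ne0$, the restriction is not nilpotent. Hence $\mu\ne0$ and $u$ is a mode.

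The vector $z$ lies in the sum of the generalized eigenspaces of $E$ whose eigenvalues have modulus at most $|\mu|$. There are finitely many such sums, so the Jordan form of $E$ gives (i) with a constant independent of $z$.

For (ii), fix $0\le r<L$ and $h\in D(A^ru)$. By the Jordan form, for $i\ge m$,
$$h^\top A^{r+Li}z=\sum_\zeta\phi_\zeta(i)\,\zeta^i .$$
The sum is over the distinct nonzero eigenvalues $\zeta$ of $E$, and each $\phi_\zeta$ is a polynomial of degree less than the algebraic multiplicity of $\zeta$. If all $\phi_\zeta$ were zero, then $h^\top A^rE^m$ would vanish on $\mathcal K$. This is impossible, because $h^\top A^rE^mu=\mu^mh^\top A^ru\ne0$.

By the choice of $L$, Lemma 4 applies to the nonzero terms. Thus $h\notin D(A^{r+Li}z)$ for at most $m+B_0(m)$ integers $i\ge0$. Since $D(A^{r+Li}u)=D(A^ru)$, statement (ii) holds with $B=L|\mathcal H|(m+\lceil B_0(m)\rceil)$. ∎

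## Appendix F: Proof of Proposition 2

We allow $Q=\sigma^2I$ with $0\le\sigma\le1$, which also covers Remark 5. We show by induction that $P_k=\mathrm{diag}(a,b)$ with
$$a\ge18\nu_k,\qquad4\nu_k\le b\le10\nu_k. \tag{15}$$
This holds for $k=0$. Assume it at time $k$, and write $\nu=\nu_k$.

Sensor $3$ leaves the MSE $b+a\nu/(a+\nu)<b+\nu$. Either of the other sensors leaves
$$a+b-\frac{a^2+b^2}{1+a+b}>\frac{2ab}{a+b}=b+b\,\frac{a-b}{a+b}\ge b+4\nu\cdot\frac8{28}>b+\nu .$$
Sensor $3$ is therefore selected, and $\mathrm{MSE}_k\ge b\ge4\nu_k$. The next covariance is $\mathrm{diag}(a',b')$, where
$$a'=9b+\sigma^2\ge36\nu\ge18\nu_{k+1},\qquad b'=\frac{9a\nu}{a+\nu}+\sigma^2\in[8\nu,10\nu]\subseteq[4\nu_{k+1},10\nu_{k+1}].$$
This is (15) at time $k+1$.

For the alternating schedule, note that $h_1^\top x_k$ and $h_2^\top x_k$ are scalar processes with multipliers $3$ and $-3$ and noise variance at most $2$. At time $k\ge1$, the one just measured has error variance at most $1$. The other was measured one step earlier and has error variance at most $9+2$. Since $\|x\|^2=\frac12\big((h_1^\top x)^2+(h_2^\top x)^2\big)$, the MSE is at most $6$. ∎
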